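# First-order ANIL learns overparametrized representations for any task mean and covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yüksel, Boursier and Flammarion proved that first-order ANIL recovers a shared linear representation with a network that is wider than necessary. Their theorem requires infinitely many tasks, with zero mean and isotropic covariance, and two of its three limits come without a rate. We remove these four restrictions together. For small enough step sizes and initialization, first-order ANIL learns the shared subspace and the task mean, and unlearns the orthogonal complement, at rate $1/t$. This holds for any mean and any positive definite covariance. On a fixed set of $N$ tasks, each with as few as two samples, the errors reach $O(N^{-1/2})$. We also study the conjecture that the original theorem holds unchanged for anisotropic tasks. It is false for every anisotropic covariance, because some full-rank initializations fail. For centered tasks, we prove its conclusion for almost every initialization in an explicit region.

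## 1 Introduction

Meta-learning uses many small tasks to reduce the amount of data needed for the next one. MAML (Finn et al., 2017) does so by training an initialization for gradient descent. ANIL (Raghu et al., 2020) adapts only the last layer to each task, and its first-order version, FO-ANIL, also drops second derivatives. None of these methods is told that the tasks share a representation, or how large it is.

Their pretraining is usually analyzed on linear regression tasks whose parameters lie in a common $k$-dimensional subspace. Saunshi et al. (2020) treated $k=1$ for Reptile. Collins et al. (2022) proved that MAML and ANIL recover the subspace when the width equals $k$ and the initialization is partly aligned with it. Yüksel, Boursier and Flammarion (2024), henceforth YBF, allowed any width and required no alignment. They found that, with few samples per task, FO-ANIL also erases the directions that the tasks do not use.

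To our knowledge, theirs remains the strongest guarantee for overparametrized FO-ANIL. It assumes that the task parameters are centered and isotropic and that infinitely many tasks are available. YBF conjecture that isotropy is unnecessary. They leave open nonzero means, finitely many tasks, and rates for two of their three limits. This leads to the question:

*Does overparametrized FO-ANIL learn the representation from finitely many tasks with arbitrary mean and covariance, and how fast?*

**Contributions.** Section 2 describes the model. In Section 3, Theorem 1 answers the question with non-asymptotic bounds, and Proposition 1 shows that its unlearning rate is tight. Theorem 2 treats centered tasks with larger step sizes and initializations, and contains the main theorem of YBF. Proposition 2 disproves the literal form of their conjecture. Section 4 compares these results with earlier work and states their limitations. The proofs are in the appendices.

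## 2 Problem setting

### 2.1 Data distribution

Task $i$ has data $y_i=X_iB_\star w_{\star,i}+z_i$. The matrix $B_\star\in\mathbb R^{d\times k}$, with $k<d$, has orthonormal columns, and $B_{\star,\perp}$ completes them to an orthonormal basis. Each task has $n=m_{\rm in}\ge1$ inner samples and $m_{\rm out}\ge1$ outer samples.

**Assumption 1.** The rows of $X_i$ are i.i.d. $\mathcal N(0,I_d)$. The entries of $z_i$ are i.i.d., centered, with variance $\sigma^2$. The $w_{\star,i}$ are i.i.d. with mean $\mu_\star$ and covariance $\Sigma_\star\succ0$. All these variables are independent.

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma_\star$, and set
$$\bar\sigma^2=\operatorname{tr}\Sigma_\star+\sigma^2,\qquad L^2=\bar\sigma^2+\|\mu_\star\|^2,\qquad \kappa=L^2\max\Big(\frac1{\lambda_{\min}},\frac n{\bar\sigma^2}\Big)\ge1 .$$
When the number $N$ of tasks is finite, we also assume that $\chi=1+L^{-6}(\mathbb E\|w_{\star,i}\|^6+\mathbb Ez_{i,1}^6)$ is finite. Unmarked norms are Euclidean or operator norms.

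### 2.2 FO-ANIL algorithm

The network is $x\mapsto x^\top Bw$, with $B\in\mathbb R^{d\times k'}$ and $k'\ge k$. Let $\hat{\mathcal L}_i^{\rm in}$ and $\hat{\mathcal L}_i^{\rm out}$ be half the mean squared errors on the two parts of task $i$. With step sizes $\alpha,\beta>0$, FO-ANIL iterates
$$w_{t,i}=w_t-\alpha\nabla_w\hat{\mathcal L}^{\rm in}_i(B_t,w_t),\qquad (B_{t+1},w_{t+1})=(B_t,w_t)-\frac\beta N\sum_{i=1}^N\nabla\hat{\mathcal L}^{\rm out}_i(B_t,w_{t,i}).\tag{1}$$
The same data are reused at every iteration. For $N=\infty$, the average is replaced by an expectation.

#### 2.2.1 Detailed iterations

We rescale the problem by
$$A=\sqrt\alpha B,\quad v=\frac w{\sqrt\alpha L},\quad a=\alpha L,\quad\gamma=\frac\beta\alpha,\quad\eta=\gamma a^2,$$
$$\mu=\frac{B_\star\mu_\star}L,\quad\Sigma=\frac{\Sigma_\star}{L^2},\quad S=B_\star\Sigma B_\star^\top,\quad\nu=\frac{\bar\sigma^2}{nL^2}.$$
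Then $\|\mu\|\le1$, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\kappa^{-1}\le\nu\le1$. Write
$$P=AA^\top,\quad R=I-P,\quad p=Av,\quad u=\mu-p,\quad q=\|v\|^2,$$
$$g_i=\tfrac1n(X_i^{\rm in})^\top\big(y_i^{\rm in}/L-X_i^{\rm in}p\big),\qquad h_i=\tfrac1{m_{\rm out}}(X_i^{\rm out})^\top\big(y_i^{\rm out}/L-X_i^{\rm out}(p+Pg_i)\big).$$
Let $h$ and $H$ be the averages over tasks of $h_i$ and $h_ig_i^\top$. With a subscript $+$ for the next iterate, (1) becomes
$$A_+=A+\eta U,\qquad U=hv^\top+HA,\qquad v_+=v+\gamma A^\top h.\tag{2}$$

Put $M=S+uu^\top$, $\Gamma=\nu I+(M+\|u\|^2I)/n$ and $G=M+\Gamma$. The sample covariance $\hat\Sigma$ of $n$ standard Gaussian vectors satisfies $\mathbb E[\hat\Sigma xx^\top\hat\Sigma]=\frac{n+1}nxx^\top+\frac{\|x\|^2}nI$ (YBF, Appendix E). Hence $\mathbb E g_ig_i^\top=G$ for fixed $(A,v)$, and
$$h=Ru+e,\qquad H=M-PG+E=RM-P\Gamma+E.\tag{3}$$
Here $e$ and $E$ are the deviations of the averages from their expectations, so they vanish for $N=\infty$. With $\bar v=v+A^\top u$, we have $Ru=\mu-A\bar v$, which gives
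$$U=\mu\bar v^\top+SA-AW+ev^\top+EA,\qquad W=\bar v\bar v^\top+A^\top(S+\Gamma)A.\tag{4}$$
We write $G_0=\frac{n+1}nS+\nu I$ for the value of $G$ at $u=0$.

## 3 Learning the representation and the task mean

The target is
$$B_{\star,\perp}^\top B_t\to0,\qquad B_tw_t\to B_\star\mu_\star,\qquad B_\star^\top B_tB_t^\top B_\star\to\Lambda_\star:=\frac n\alpha\,\Sigma_\star\big((n+1)\Sigma_\star+\bar\sigma^2I\big)^{-1}.\tag{5}$$
YBF prove (5) for $N=\infty$, $\mu_\star=0$ and $\Sigma_\star\propto I$.

**Theorem 1.** *There are universal constants $c,K>0$ such that the following holds under Assumption 1. Fix $\delta\in(0,1)$ and let $\epsilon=K\sqrt{\chi d^7/(\delta N)}$, with $\epsilon=0$ if $N=\infty$. Suppose that the $k$-th singular value $s_0$ of $\sqrt\alpha B_\star^\top B_0$ is positive, and that*
$$\beta\le\alpha\le\frac c{\kappa^7L},\qquad\sqrt\alpha\|w_0\|\le\frac{s_0}2,\qquad\alpha\|B_0\|_F^2+\epsilon\le(\alpha L)^3s_0.\tag{6}$$
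*Let $t_1=\big\lceil\frac{3\kappa\log(1/s_0)}{\alpha\beta L^2}\big\rceil$ and $t_{\max}=\frac\alpha{\beta\epsilon}$. Then $4t_1\le t_{\max}$ and, with probability at least $1-\delta$, for all $4t_1\le t\le t_{\max}$,*
$$\alpha\|B_{\star,\perp}^\top B_t\|^2\le\frac{2n}{\alpha\beta\bar\sigma^2t},\qquad\frac{\|B_tw_t-B_\star\mu_\star\|^2}{L^2}+\alpha\big\|B_\star^\top B_tB_t^\top B_\star-\Lambda_\star\big\|\le\frac{K\kappa^{15}}{\alpha\beta L^2t}.\tag{7}$$
*For $N=\infty$, the bounds hold deterministically for all $t\ge4t_1$, and (5) follows.*

No alignment is required. When $N=\infty$ and $w_0=0$, any $B_0$ with $B_\star^\top B_0$ of rank $k$ satisfies (6) after being scaled down, and the scale enters $t_1$ logarithmically. For finite $N$, the errors at time $\lfloor t_{\max}\rfloor$ are $O(\kappa^{15}\epsilon/a^2)$, which is of order $N^{-1/2}$. Polynomially many tasks suffice. For example, if $k'=d$, $w_0=0$ and $\sqrt\alpha B_0$ is $a^3/(2d)$ times an orthogonal matrix, the last condition in (6) reads $\epsilon\le a^6/(4d)$.

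The first bound in (7) is optimal up to a factor of four.

**Proposition 1.** *In Theorem 1, let $N=\infty$, $w_0=0$, $B_{\star,\perp}^\top B_0B_0^\top B_\star=0$ and $B_{\star,\perp}^\top B_0\ne0$. Then $t\,\alpha\|B_{\star,\perp}^\top B_t\|^2\to n/(2\alpha\beta\bar\sigma^2)$.*

For centered tasks, the step sizes and the initialization can be much larger than in (6).

**Theorem 2.** *Under Assumption 1, let $N=\infty$, $\mu_\star=0$ and $\beta\le\alpha\le1/(4\bar\sigma)$. Call $(B_0,w_0)$ admissible if $\alpha\|B_0\|^2<1$, $\|w_0\|^2<\alpha\lambda_{\min}$ and*
$$16\,n\alpha\beta\,\big(\lambda_{\max}-\lambda_{\min}+\lambda_{\min}\sqrt\alpha\|B_0\|\big)^2\le\bar\sigma^2.\tag{8}$$
*Then (5) holds in each of the following cases:*

1. *for Lebesgue-almost every admissible $(B_0,w_0)$;*
2. *for $w_0=0$ and almost every $B_0$ with $\alpha\|B_0\|^2<1$, whether or not (8) holds;*
3. *if $\Sigma_\star\propto I$, for every admissible $(B_0,w_0)$ with $B_\star^\top B_0$ of rank $k$.*

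*In all cases, the three errors in (7) are $O(1/t)$, with a constant depending on the trajectory.*

Condition (8) is automatic if $\Sigma_\star\propto I$ and $\alpha\|B_0\|^2\le1/n$. Case 3 therefore contains Theorem 1 of YBF. Condition (8) also holds for every covariance when $\beta\le\alpha/n$, and the initialization then need not shrink with $n$.

The words "almost every" cannot be replaced by the rank condition of YBF.

**Proposition 2.** *In the setting of Theorem 2, suppose that $\Sigma_\star$ is not a multiple of the identity. There are arbitrarily small $B_0$, with $B_\star^\top B_0$ of rank $k$, such that (5) fails from the initialization $(B_0,0)$.*

### 3.1 Adaptation to a new task

Let $\mathcal R(B,w)=\mathbb E\|Bw_{\rm new}-B_\star w_\star\|^2$, where $w_{\rm new}$ results from one inner step on $n$ samples of a fresh task with parameter $w_\star$.

**Proposition 3.** *The minimum $\mathcal R_\star$ of $\mathcal R$ is at most $(k+1)\bar\sigma^2/n$. On the event and time interval of Theorem 1, $\mathcal R(B_t,w_t)\le\mathcal R_\star+O\big(d\kappa^{15}/(\alpha\beta t)\big)$.*

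The first-order method thus approaches the global minimum of the exact ANIL objective. This minimum does not depend on $d$, $k'$ or $\mu_\star$.

## 4 Discussion

**Task mean and covariance.** Collins et al. (2022) allow anisotropic, uncentered tasks and obtain an exponential rate for the subspace error. They require $k'=k$ and an initial principal angle bounded away from $\pi/2$. With excess width, a polynomial rate is unavoidable by Proposition 1, as in symmetric matrix sensing (Xiong et al., 2024). From their experiments, YBF suspected that a nonzero mean adds a term to $\Lambda_\star$. In the regime of Theorem 1 there is no such term, with $\Sigma_\star$ the centered covariance.

**Finitely many tasks.** The finite-sample result of Collins et al. draws new data at each iteration and needs $\tilde\Omega(k^2)$ inner samples for FO-ANIL. Theorem 1 uses one dataset and allows $n=m_{\rm out}=1$. Our bound on $N$ is far from the statistical limit. Estimators designed for this model need many fewer samples (Tripuraneni et al., 2021; Ding et al., 2026; Cai et al., 2026). Our concern is the unmodified meta-learning algorithm, run with a width that need not equal $k$.

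**Origin of the techniques.** The splitting of $B_t$ into two blocks and the unperturbed unlearning recursion are due to YBF. The imbalance between layers is conserved by gradient flow on linear networks (Arora et al., 2018; Du et al., 2018), and Min et al. (2021) use its spectrum to prove convergence. FO-ANIL does not conserve it, and our main step is to show that task diversity makes it grow. The division into a growth phase and a refinement phase is familiar from Stöger and Soltanolkotabi (2021). Theorem 2 uses the change of variables that makes Oja's flow a gradient flow (Yoshizawa et al., 2001). It also uses saddle avoidance in the manner of Lee et al. (2016), who suggest passing to a quotient by symmetries.

**Limitations.** Theorem 1 needs a smaller inner step size and initialization than YBF do, and its exponents are not optimized. For finite $N$, it says nothing after $t_{\max}$. We do not know whether (8) can be dropped from case 1 of Theorem 2. The features are standard Gaussian throughout.

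## 5 Conclusion

Overparametrized FO-ANIL learns the shared subspace and the task mean without isotropy, centering or infinitely many tasks. The price of the excess width is a $1/t$ rate. Under anisotropy, a rank condition alone no longer guarantees success. Sharp dependence on $d$ and $\kappa$, correlated features and the analysis of MAML remain open.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- L. Collins, A. Mokhtari, S. Oh, S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.
- S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
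- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
- A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. ICLR, 2020.
- N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.
- D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
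- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
- N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. ICLR, 2024.
- S. Yoshizawa, U. Helmke, K. Starkov. Convergence analysis for principal component flows. Int. J. Appl. Math. Comput. Sci. 11, 2001.
- O. K. Yüksel, E. Boursier, N. Flammarion. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024. arXiv:2303.01335.

## A Sketch of proof

Let $C=B_\star^\top A$, $D=B_{\star,\perp}^\top A$ and $\Lambda=CC^\top$.

**Unlearning.** The decrease of $\|D\|_F^2$ controls every term through which $D$ affects the other variables. These terms are therefore summable over time (Lemma 3).

**Growth.** With a nonzero mean, the head can become large, and the singular values of $C$ need not increase. We follow the imbalance $J=C^\top C-a^2vv^\top$ instead, because the large terms cancel in its update. Its $k$ largest eigenvalues grow faster than its negative eigenvalue can. At time $t_1$, the matrix $C$ is thus well conditioned and $v$ is of moderate size (Lemma 4).

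**Refinement.** After $t_1$, the errors in $\Lambda$ and in the mean contract on different time scales, so a weighted sum of them contracts. Summing this recursion keeps $v$ bounded and closes the induction.

## B Proof of Theorem 1

We work in the basis $(B_\star,B_{\star,\perp})$. Blocks of vectors are marked $\parallel,\perp$, and blocks of matrices are marked $11,12,21,22$. The notation $O(\cdot)$ bounds norms up to universal constants that do not depend on $c$. The constant $c$ is chosen last.

By Lemma 5 in Appendix E, we may assume that $\|e\|,\|E\|_F\le\epsilon$ whenever $\|A\|\le1$ and $\|u\|\le3$. The rest of the proof is deterministic. Since $s_0^2\le\|A_0\|_F^2$, condition (6) gives
$$\gamma\le1,\quad a\le c\kappa^{-7},\quad s_0\le a^3,\quad\|A_0\|_F^2+\epsilon\le a^3s_0\le a^6,\quad a^2q_0\le s_0^2/4 .$$
In particular, $4t_1\le16\kappa/(\eta s_0)\le1/(\gamma a^3s_0)\le t_{\max}$.

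### B.1 One-step expansions

From (2),
$$\begin{aligned}P_+&=P+\eta(UA^\top+AU^\top)+\eta^2UU^\top,\qquad UA^\top=hp^\top+HP,\\u_+&=u-(\gamma P+\eta qI)h-\eta Hp-\eta\gamma\big((p^\top h)h+HPh\big),\\q_+&=q+2\gamma p^\top h+\gamma^2h^\top Ph.\end{aligned}\tag{9}$$
Let $G_\star=(G_0)_{11}$. It commutes with $\Sigma$, satisfies $\kappa^{-1}I\preceq G_\star\preceq3I$, and gives $\alpha\Lambda_\star=\Sigma G_\star^{-1}$. Define
$$Q=G_\star^{1/2}\Lambda G_\star^{1/2},\quad\Delta=\Sigma-Q,\quad\xi=\|\Delta\|,\quad\omega=\|u_\parallel\|,\quad\psi=\|Dv\|^2+\|DA^\top\|^2+\epsilon .$$

**Lemma 1.** *Suppose that $a,\gamma,\epsilon\le1$, $\|A\|\le1$, $\|u\|\le3$ and $a^2q\le1$. Then:*

(a) $h_\perp,H_{12}=O(\sqrt\psi)$, $\ h_\parallel=(I-\Lambda)u_\parallel+O(\psi)$, *and* $H_{11}=\Sigma+u_\parallel u_\parallel^\top-\Lambda G_{11}+O(\psi)$;

(b) $\|H_{11}\|=O(\sqrt\kappa\,\xi+\omega+\psi)$;

(c) $\Delta_+=\Delta-\eta(\Delta Q+Q\Delta)+\eta\,O(\eta\|H_{11}\|^2+\omega+\psi)$;

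(d) $u_{\parallel,+}=\big(I-(\gamma\Lambda+\eta qI)(I-\Lambda)\big)u_\parallel+O\big(\eta\|H_{11}\|(\|p_\parallel\|+\omega)+\eta\omega^2+\gamma\psi\big)$;

(e) $q_+=q+O(\gamma(\omega+\psi))$.

*Proof.* The quantities $p,M,G,h,H,\psi$ are $O(1)$. Since $p_\perp=-u_\perp=Dv$ and $(P_{21},P_{22})=DA^\top$, the blocks $p_\perp,u_\perp,P_{12},P_{22},M_{12},G_{12}$ are $O(\sqrt\psi)$. Writing (3) in blocks gives (a).

Next, $G_{11}=G_\star+O(\|u\|^2)$ and $\|u\|^2\le3\omega+\psi$. Thus
$$H_{11}=\Sigma-\Lambda G_\star+O(\omega+\psi).$$
As $\Sigma-\Lambda G_\star=G_\star^{-1/2}\Delta G_\star^{1/2}$, this gives (b).

The top block of $U$ is $U'=h_\parallel v^\top+H_{11}C+H_{12}D$. It satisfies
$$U'C^\top=h_\parallel p_\parallel^\top+H_{11}\Lambda+H_{12}P_{21}=(\Sigma-\Lambda G_\star)\Lambda+O(\omega+\psi).$$
Since $\eta q\le\gamma\le1$, we also have $\eta\|U'\|^2=O(\eta\|H_{11}\|^2+\omega+\psi)$. Multiplying the $11$ block of $P_+$ by $G_\star^{1/2}$ on both sides gives (c).

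Finally, (a) implies $(Ph)_\parallel=\Lambda h_\parallel+O(\psi)$, $(Ph)_\perp=O(\sqrt\psi)$ and $(Hp)_\parallel=H_{11}p_\parallel+O(\psi)$. It also implies that $p^\top h$ and $\|h\|^2$ are $O(\omega+\psi)$. Substitution in (9) gives (d) and (e). ∎

### B.2 Regularity conditions

Call a state *regular* if
$$R\succeq rI,\qquad\|u\|\le3,\qquad aq\le5,$$
where $r=(K_1\kappa)^{-2}$ and the universal constant $K_1\ge2$ is fixed in the next proof. The initial state is regular, and Lemma 1 applies to regular states.

**Lemma 2.** *At a regular state, $R_+\succeq rI$ and $\|u_+\|\le3$.*

*Proof.* We have $UA^\top=R(up^\top+MP)-P\Gamma P+O(\epsilon)$ and $\eta\|U\|^2=O(a)$. Take a unit vector $x$ and let $s=x^\top Rx\in[r,1]$. Then $\|Rx\|\le\sqrt s$ and $\|Px\|\ge1-s$. By (9),
$$x^\top R_+x\ge s-O(\eta)\sqrt s+2\eta\nu(1-s)^2-O(\eta a)\ge s-K_1\eta\sqrt s+\frac\eta\kappa ,$$
for a constant $K_1$ that does not depend on $r$. Since $K_1\sqrt s\le\frac1{2\kappa}+\frac{K_1^2\kappa s}2$, this is at least $(1-\frac{\eta K_1^2\kappa}2)s+\frac\eta{2\kappa}\ge r$.

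Let $\Omega=(\gamma P+\eta qI)R$, so that $0\preceq\Omega\preceq I$. By (9) and $\gamma\epsilon\le\eta$, we have $u_+=(I-\Omega)u+O(\eta)$. Hence
$$\|u_+\|^2\le\|u\|^2-u^\top\Omega u+O(\eta).$$
This suffices if $\|u\|\le2$. Otherwise $|u^\top p|\ge\|u\|^2-\|u\|\ge2$, and
$$u^\top\Omega u\ge r\big(\gamma\|A^\top u\|^2+\eta q\|u\|^2\big)\ge2r\sqrt{\gamma\eta}\,\|u\|\,|u^\top p|\ge\frac{8r\eta}a .$$
For small $c$, this exceeds the $O(\eta)$ term. ∎

### B.3 Unlearning the orthogonal complement

**Lemma 3.** *Let $t\le t_{\max}$, and suppose that the states before time $t$ are regular. With $b_t=\|D_t\|^2$,*
$$b_t\le\frac{b_0}{1+\eta\nu b_0t}+5\kappa\epsilon,\qquad\gamma\sum_{s<t}\psi_s\le2 .$$

*Proof.* Write $W=FF^\top$ with $F=[\bar v,\ A^\top(S+\Gamma)^{1/2}]$, and let
$$\mathcal E=B_{\star,\perp}^\top\big[e,\ (E-eu^\top)(S+\Gamma)^{-1/2}\big],\qquad\|\mathcal E\|_F^2\le17\kappa\epsilon^2 .$$
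By (4), $D_+=D-\eta(DF-\mathcal E)F^\top$. Regularity gives $\eta\|W\|\le1$, so $\eta F^\top F\preceq I$. Expanding the product and using this bound on the quadratic term,
$$D_+D_+^\top\preceq DD^\top-\eta DWD^\top+\eta\,\mathcal E\mathcal E^\top.\tag{10}$$
Now $W\succeq\nu D^\top D$, and $x\mapsto x-\eta\nu x^2$ is increasing on $[0,2]$. Therefore
$$b_+\le b-\eta\nu b^2+17\eta\kappa\epsilon^2.\tag{11}$$
The first claim follows by induction, using $\nu(5\kappa\epsilon)^2\ge17\kappa\epsilon^2$ and $x-\eta\nu x^2\le x/(1+\eta\nu x)$.

Since $Dv=D\bar v-DA^\top u$, we have
$$\psi-\epsilon\le2\|D\bar v\|^2+19\|DA^\top\|^2\le19\kappa\operatorname{tr}(DWD^\top).$$
Sum the trace of (10) over time and use $\gamma t\epsilon\le1$. This gives $\gamma\sum_{s<t}\psi_s\le1+19\kappa(a^4+17\kappa\epsilon)\le2$. ∎

### B.4 Growth of the imbalance

**Lemma 4.** *There is a universal constant $K_2\ge1$ such that, with $j_\star=(16K_2\kappa^2)^{-1}$, the following holds under the hypotheses of Lemma 3.*

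1. *If $t\le t_1$, then $aq_t\le5$.*
2. *If $t\ge t_1$, then $\Lambda_t\succeq j_\star I$.*
3. *If $t=t_1$, then $q_t=O(\kappa^2)$.*

*Proof.* Consider a step taken before time $t$, and put $\zeta=as_0$. Lemma 3 gives $b+\epsilon\le6\kappa a^3s_0$. Since $\psi\le(1+q)b+\epsilon$ and $q\le5/a$,
$$\psi=O(\kappa a^2s_0)\le\zeta,\qquad a^{-1}\|D\|\sqrt\psi=O(\kappa a^{3/2}s_0)\le\zeta.\tag{12}$$

Let $J=C^\top C-a^2vv^\top$. For a unit vector $x$, set $y=Cx$ and $z=av^\top x$, so that $x^\top Jx=\|y\|^2-z^2$. By (2),
$$y_+=y+\eta\Big(\frac zah_\parallel+H_{11}y+H_{12}Dx\Big),\qquad z_+=z+\frac\eta a\big(h_\parallel^\top y+h_\perp^\top Dx\big).$$
The term $2\eta z\,h_\parallel^\top y/a$ appears in both $\|y_+\|^2$ and $z_+^2$, and cancels. We drop the nonnegative quadratic term of $\|y_+\|^2$. Using $\eta/a^2=\gamma\le1$, Lemma 1(a) and (12), we obtain
$$\eta^{-1}x^\top(J_+-J)x\ge2y^\top H_{11}y-\big(h_\parallel^\top y+h_\perp^\top Dx\big)^2-O(\zeta)(\|y\|+|z|).$$
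Lemma 1(a) also gives
$$2y^\top H_{11}y\ge\tfrac2\kappa\|y\|^2+2(u_\parallel^\top y)^2-O(\|\Lambda y\|+\zeta)\|y\|,$$
$$\big(h_\parallel^\top y+h_\perp^\top Dx\big)^2\le2(u_\parallel^\top y)^2+O(\|\Lambda y\|^2+\zeta^2).$$
By Young's inequality,
$$\eta^{-1}x^\top(J_+-J)x\ge\frac{\|y\|^2}\kappa-\frac{z^2}{16\kappa}-O(\kappa)\big(\|\Lambda y\|^2+\zeta^2\big).$$
The identity $\Lambda y=CJx+azp_\parallel$ gives $\|\Lambda y\|\le\|Jx\|+4a|z|$. As $a\kappa\le c$, the right side is at least
$$\frac1\kappa\Big(\|y\|^2-\frac{z^2}8\Big)-K_2\kappa\big(\|Jx\|^2+\zeta^2\big).$$
Moreover, $\|y\|^2-z^2/8\ge\rho\,x^\top Jx$ for both $\rho=1$ and $\rho=1/8$. For both values,
$$J_+\succeq f_\rho(J),\qquad f_\rho(j)=j+\frac{\eta\rho}\kappa j-K_2\eta\kappa(j^2+\zeta^2).$$

The spectrum of $J$ lies in $[-1,1]$, where $f_\rho$ is increasing. By Weyl's inequality, the eigenvalues in decreasing order satisfy $\lambda_i(J_+)\ge f_\rho(\lambda_i(J))$. For $s_0^2/4\le j\le j_\star$, we have $K_2\kappa(j^2+\zeta^2)\le j/(8\kappa)$, and hence
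$$f_1(j)\ge e^{3\eta/(4\kappa)}j,\qquad f_{1/8}(-j)\ge-e^{\eta/(4\kappa)}j .$$
Initially, $\lambda_k(J_0)\ge3s_0^2/4$ and $\lambda_{k'}(J_0)\ge-s_0^2/4$. Induction yields
$$\lambda_k(J_t)\ge\min\Big(j_\star,\tfrac34s_0^2e^{3\eta t/(4\kappa)}\Big),$$
$$\lambda_{k'}(J_t)\ge-\tfrac14s_0^2e^{\eta t/(4\kappa)}\ge-s_0\ge-a^3\ge-j_\star\qquad(t\le t_1).$$

For $t\ge t_1$, the minimum equals $j_\star$. Since $C^\top C\succeq J$, this proves claim 2.

For $t\le t_1$, Lemma 2 gives $\|p_t\|\le4$. The inequality $v^\top Jv\ge-a^3q$ then gives $a^2q^2\le16+a^3q$, which proves claim 1.

At $t=t_1$, write $v=v'+v''$ with $v''\in\ker C$ and $v'\perp\ker C$. Testing $J\succeq-a^3I$ on $v''$ gives $\|v''\|^2\le a$. Also $\|v'\|^2\le\|p\|^2/j_\star=O(\kappa^2)$. This proves claim 3. ∎

### B.5 Refinement and rates

By Lemmas 2 and 4, the states up to time $t_1$ are regular. Suppose that the states up to time $t\ge t_1$ are regular, with $t+1\le t_{\max}$. Between times $t_1$ and $t$, we have $j_\star I\preceq\Lambda\preceq(1-r)I$. So there is $\ell=c'\kappa^{-3}$, with $c'\in(0,1)$ universal, such that $Q\succeq\ell I$ and $\Lambda(I-\Lambda)\succeq2\ell I$.

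The main term of Lemma 1(c) equals $\Delta(\frac12I-\eta Q)+(\frac12I-\eta Q)\Delta$, whose norm is at most $(1-2\eta\ell)\xi$. The main term of Lemma 1(d) has norm at most $(1-2\gamma\ell)\omega$. We bound the remainders using Lemma 1(b) and $\|H_{11}\|=O(1)$. Since $a^2\kappa/\ell$ is small, there is a universal $K_3$ with
$$\xi_+\le(1-\eta\ell)\xi+K_3\eta(\omega+\psi),\qquad\omega_+\le(1-\gamma\ell)\omega+K_3\gamma(a^2\kappa\xi+\psi).\tag{13}$$
Let $V=\xi+2K_3a^2\omega/\ell$, which is $O(1)$. For small $c$ we have $4K_3^2a^2\kappa\le\ell^2$, and (13) gives
$$V_+\le(1-\eta\ell/2)V+O(\eta\psi/\ell).\tag{14}$$

**Regularity persists.** Sum (14) from $t_1$ to $t$ and use Lemma 3. This gives $\eta\sum\xi_s=O(1/\ell)$. Summing the second inequality of (13) then gives $\gamma\sum\omega_s=O(\kappa/\ell^2)=O(\kappa^7)$. By Lemma 1(e) and Lemma 4,
$$q_{t+1}=O(\kappa^7),$$
which is at most $5/a$ for small $c$. With Lemma 2, the state at time $t+1$ is regular. By induction, all states up to $t_{\max}$ are regular.

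**Rates.** For $1\le t\le t_{\max}$, we have $\epsilon\le a^2/(\eta t)$. Lemma 3 gives $b_t\le2/(\nu\eta t)$, which is the first bound in (7). It follows that $\psi_t\le(1+q_t)b_t+\epsilon=O(\kappa^8/(\eta t))$ for $t\ge t_1$.

For $t\ge2t_1$, iterate (14) from time $\lfloor t/2\rfloor$:
$$\xi_t\le V_t\le O\big(e^{-\ell\eta t/4}\big)+O\Big(\frac{\kappa^8}{\ell^2\eta t}\Big)=O\Big(\frac{\kappa^{14}}{\eta t}\Big).$$
For $t\ge4t_1$, iterate the second inequality of (13) in the same way:
$$\omega_t\le3e^{-\gamma\ell t/2}+O\Big(\frac{a^2\kappa^{15}+\kappa^8}{\ell\eta t}\Big)=O\Big(\frac{\kappa^{11}}{\eta t}\Big).$$
Finally, $\|\Lambda_t-\alpha\Lambda_\star\|\le\kappa\xi_t$ and $\|u_t\|^2\le3\omega_t+\psi_t$. This proves the second bound in (7). ∎

## C Proof of Theorem 2

Here $\mu=0$, $u=-p$, $\epsilon=0$, $a\le1/4$ and $\eta\le1/16$. Let $\lambda$ be the smallest eigenvalue of $\Sigma$, so that $q_0<\lambda\le1$. Put $Z=G_0^{1/2}A$.

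### C.1 Bounds on the iterates

In cases 1 and 3, condition (8) reads $16\eta\vartheta^2\le\nu$, where $\vartheta=\|\Sigma\|-\lambda+\lambda\|A_0\|$. Let $\rho=\max(\|A_0\|,\sqrt{1-\eta\nu})<1$. We prove by induction that
$$\|A_t\|\le\rho,\qquad q_t\le q_0,\qquad\|D_t\|\le\|A_0\| .$$
These bounds imply $\|u\|\le1$, $\|\bar v\|\le1$, $\|\Gamma\|\le4$ and $\|W\|\le6$. Hence $D_+=D(I-\eta W)$ has norm at most $\|D\|$. Also $v_+=(I-\gamma A^\top RA)v$ with $0\preceq\gamma A^\top RA\preceq I$, so
$$q_+\le q-\gamma(1-\rho^2)\|u\|^2.\tag{15}$$

By (4), $A_+$ is the average of $A(I-2\eta\bar v\bar v^\top)$ and $A'=A+2\eta(RS-P\Gamma)A$. The first matrix has norm at most $\rho$. For the second, take a unit vector $x$ and let $s=x^\top Rx$. Then
$$\|A'^\top x\|^2\le1-s+4\eta\,x^\top RSPx+8\eta^2s-(4\eta-32\eta^2)\,x^\top P\Gamma Px .$$
Since $\|(S-\lambda I)A\|\le\vartheta$, we have $x^\top RSPx\le s+\vartheta\sqrt s$. Furthermore,
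$$4\eta\vartheta\sqrt s\le\frac s4+\eta\nu,\qquad x^\top P\Gamma Px\ge\nu(1-s)^2\ge\nu-2s,\qquad4\eta-32\eta^2\ge2\eta .$$
Thus $\|A'^\top x\|^2\le1-\eta\nu-s(\frac34-8\eta-8\eta^2)\le1-\eta\nu$, which completes the induction.

It follows that $\|Z_t\|^2\le3$. By (15), $q_t$ converges and $\sum_t\|u_t\|^2<\infty$.

These three facts also hold in case 2. There $v_t=0$ and $Z_+=Z(I-\eta Z^\top Z)+\eta SZ$. If $\|Z\|\le\sqrt3$, then $\|Z_+\|\le\sqrt3(1-3\eta)+\sqrt3\eta\le\sqrt3$.

### C.2 Limit points

Let $\mathcal F(Z)=\frac14\|S-ZZ^\top\|_F^2$. Since $G_0$ commutes with $S$, equations (2) and (3) give
$$Z_+=Z-\eta\big(\nabla\mathcal F(Z)+\mathcal E\big),$$
where $\|\mathcal E\|_F$ is at most a constant times $\|u\|$. On the convex set $\|Z\|^2\le3$, the gradient of $\mathcal F$ is $10$-Lipschitz. As $\eta\le1/10$,
$$\mathcal F(Z_+)\le\mathcal F(Z)-\frac\eta2\|\nabla\mathcal F(Z)\|_F^2+\frac\eta2\|\mathcal E\|_F^2.\tag{16}$$
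Hence $\nabla\mathcal F(Z_t)\to0$, and the increments of $(A_t,v_t)$ tend to zero. The set of limit points is therefore compact and connected.

Each limit point is a fixed point with $Av=0$, $\|v\|^2=\lim q_t<\lambda$ and $SZ=ZZ^\top Z$. The last equation implies $ZZ^\top=S\Pi$, where $\Pi$ is an orthogonal projector that commutes with $S$ and has range in $\operatorname{col}(B_\star)$. Call such a fixed point *good* if $\Pi$ has rank $k$, and *bad* otherwise.

The update commutes with the compact group of maps $(A,v)\mapsto(OAO'^\top,O'v)$, where $O,O'$ are orthogonal and $OS=SO$. The triple $(P,p,q)$ determines $(A,v)$ up to $O'$. So the group orbit of a limit point is determined by $\lim q_t$ and by the ranks of $\Pi$ on the eigenspaces of $S$. By connectedness, all limit points of one trajectory lie in a single orbit. If this orbit is good, then $P_t\to SG_0^{-1}$ and (5) holds.

### C.3 Excluding bad limit points

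**Cases 1 and 2.** At a bad point, there is a unit eigenvector $y$ of $S$, with eigenvalue $s\ge\lambda$, such that $A^\top y=0$. Since $\operatorname{rank}A<k'$ and $Av=0$, there is also a unit vector $x\in\ker A$ with $v=\sqrt q\,x$.

Replace $A$ by $A+\varsigma yx^\top$. To first order in $\varsigma$, the matrices $P$ and $H$ are unchanged, and $h=-\varsigma\sqrt q\,y$. Therefore $U=\varsigma(s-q)yx^\top$ and $v_+=v$, again to first order. The Jacobian of the update thus has the eigenvalue $1+\eta(s-q)>1$.

By Lemma 6, each bad orbit has a group-invariant open neighborhood in which only a null set of points stays forever. Countably many of these neighborhoods cover all bad points. A trajectory with a bad limit orbit eventually stays in one of them. The update is polynomial and its Jacobian is invertible at the origin, so it is a local diffeomorphism outside a closed null set. Preimages of null sets are therefore null. This proves case 1. The same argument on the invariant subspace $v=0$ proves case 2.

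**Case 3.** Here $C_+=C((1+\eta\lambda)I-\eta W)$, and the right factor is positive definite. So $C_t$ keeps rank $k$. Write $C=\Lambda^{1/2}T^\top$ with $T^\top T=I_k$. Since $\Lambda_+\succeq C_+TT^\top C_+^\top$,
$$\det\Lambda_+\ge\det\Lambda\cdot\det\big((1+\eta\lambda)I-\eta T^\top WT\big)^2 .$$
Suppose that the limit orbit is bad. Every limit point of the last matrix then has the form $I+\eta(\lambda(I-\Pi_{11})-xx^\top)$, where $x$ is a limit point of $T^\top v$. We have $\Pi_{11}\ne I$ and $\|x\|^2\le q_0$. Also $\Pi_{11}x=0$, because $Cv\to0$. The determinant of this limit is thus at least $1+\eta(\lambda-q_0)>1$. Hence $\det\Lambda_t\to\infty$, which contradicts $\|A_t\|\le1$.

### C.4 Rates

Along a trajectory with a good limit orbit, $\|A_t\|<1$ eventually. From then on, Lemma 1 applies and $\eta\|W\|\le1$, so (11) holds with $\epsilon=0$. Thus $b_t$ and $\psi_t$ are $O(1/t)$.

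Since $H_{11}\to0$ and $p_\parallel=-u_\parallel\to0$, Lemma 1(b)–(d) gives, for some $c''>0$ and all large $t$,
$$\omega_+\le(1-c'')\omega+O(\psi),\qquad\xi_+\le(1-c'')\xi+O(\omega+\psi).$$
Hence $\omega_t$ and $\xi_t$ are $O(1/t)$, and we conclude as in Section B.5. ∎

## D Proofs of the propositions

**Proof of Proposition 1.** Let $\mathcal V$ be the row space of $C_0$. Suppose that $v$ and the rows of $C$ lie in $\mathcal V$, and that the rows of $D$ lie in $\mathcal V^\perp$. This holds initially. Then $u_\perp,h_\perp,H_{12},H_{21}$ vanish, and (2) preserves the property.

It follows that $D_+=(I-\eta\nu_tDD^\top)D$, where $\nu_t=\nu+\|u_t\|^2/n\to\nu$. Since $\eta\nu_tb_t\le1/3$, we get $b_{t+1}=b_t(1-\eta\nu_tb_t)^2>0$. As $b_t\to0$, the difference $1/b_{t+1}-1/b_t$ tends to $2\eta\nu$. Hence $tb_t\to1/(2\eta\nu)$. ∎

**Proof of Proposition 2.** With $w_0=0$, the iteration is gradient descent on $\mathcal F$. Zero columns remain zero, so we may assume $k'=k$. Let $Y$ be the top $k\times k$ block of $Z$.

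For small $f_0$, the set $\{\mathcal F<f_0\}$ is forward invariant by (16). On this set, $YY^\top\succeq\frac\lambda2I$ and a step has length $O(\sqrt{f_0})$, so a step preserves the sign of $\det Y$. Let $\mathcal S^\pm$ be the set of initial points that eventually enter $\{\mathcal F<f_0,\ \pm\det Y>0\}$. These two sets are open and disjoint, and changing the sign of one column exchanges them. Every initial point for which (5) holds belongs to their union.

Let $\mathcal B$ be any open ball centered at zero, and let $\mathcal B^\pm=\mathcal B\cap\{\pm\det Y>0\}$. Both sets are connected. Suppose that (5) holds from every point of $\mathcal B^+\cup\mathcal B^-$. Then $\mathcal B^+$ lies in one of the sets $\mathcal S^\pm$, and by symmetry $\mathcal B^-$ lies in the other.

Take $\Sigma$ diagonal, with first entries $\lambda_1\ne\lambda_2$. Let $Z_0$ have top block
$$Y_0=\varsigma\operatorname{diag}\left(\begin{pmatrix}1&1\\1&1\end{pmatrix},I_{k-2}\right),$$
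row $k+1$ equal to $(\varsigma,0,\dots,0)$, and all other rows zero. Then $\det Y_0=0$. After one step, $Y$ is still block diagonal. Its leading $2\times2$ block has entries
$$\varsigma\big(1+\eta\lambda_i-4\eta\varsigma^2-\eta\varsigma^2\mathbf 1_{j=1}\big),$$
and determinant $\eta^2\varsigma^4(\lambda_1-\lambda_2)\ne0$. For small $\varsigma>0$, the other block stays invertible, so the next iterate lies in $\mathcal B^+\cup\mathcal B^-$.

A whole neighborhood of $Z_0$ therefore lies in one of the sets $\mathcal S^\pm$. But every neighborhood of $Z_0$ meets both $\mathcal B^+$ and $\mathcal B^-$. This is a contradiction. ∎

**Proof of Proposition 3.** The adapted predictor is $L(p+Pg_i)$. Hence $\mathcal R/L^2=\operatorname{tr}(RMR)+\operatorname{tr}(P\Gamma P)$. Completing the square gives
$$\frac{\mathcal R}{L^2}=\operatorname{tr}(S-S^2G_0^{-1})+\big\|(P-SG_0^{-1})G_0^{1/2}\big\|_F^2+\|Ru\|^2+\frac{\|Pu\|^2+\|u\|^2\|P\|_F^2}n .$$
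The last three terms vanish when $P=SG_0^{-1}$ and $u=0$, which is attainable for any $k'\ge k$. The first term is at most $\operatorname{tr}\Sigma/n+k\nu\le(k+1)\nu$. At a regular state, the other terms sum to $O\big(d\,(\|\Lambda-\alpha\Lambda_\star\|+b+\|u\|^2)\big)$, and (7) gives the claim. ∎

## E Technical lemmas

**Lemma 5.** *If $K$ is large enough, then with probability at least $1-\delta$, we have $\|e\|,\|E\|_F\le K\sqrt{\chi d^7/(\delta N)}$ simultaneously for all states with $\|P\|\le1$ and $\|p\|\le4$.*

*Proof.* Let $\Xi_i=\frac1n(X_i^{\rm in})^\top[y_i^{\rm in}/L,\ X_i^{\rm in}]$, and define $\Xi_i'$ in the same way from the outer samples. Let $\hat\Sigma_i'$ be the last $d$ columns of $\Xi_i'$, and let $\tilde p=(1,-p^\top)^\top$. Then
$$g_i=\Xi_i\tilde p,\qquad h_i=\Xi_i'\tilde p-\hat\Sigma_i'P\,\Xi_i\tilde p .$$
So $h_i$ and $h_ig_i^\top$ are linear functions of the three tensors $\Xi_i'$, $\Xi_i'\otimes\Xi_i$ and $\Xi_i'\otimes\Xi_i\otimes\Xi_i$, which do not depend on the state. Each term contracts a tensor with at most two copies of $\tilde p$ and at most one copy of $P$. By Cauchy–Schwarz and $\|P\|_F\le\sqrt d$, these linear maps have norm $O(\sqrt d)$ with respect to Frobenius norms.

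By Jensen's inequality and Gaussian moment bounds, $\mathbb E\|\Xi_i\|_F^6$ and $\mathbb E\|\Xi_i'\|_F^6$ are $O(\chi d^6)$. By Hölder's inequality, each tensor has second moment $O(\chi d^6)$. The tasks are independent, so Chebyshev's inequality applies. With probability at least $1-\delta$, the three empirical means are within $O(\sqrt{\chi d^6/(\delta N)})$ of their expectations. ∎

**Lemma 6.** *Let $\Phi$ be a smooth map of a Euclidean space that commutes with a compact group $\mathcal G$ of orthogonal maps. Let $x_\star$ be a fixed point at which the Jacobian has an eigenvalue larger than one. Then the orbit $\mathcal Gx_\star$ has a $\mathcal G$-invariant open neighborhood $\mathcal U$ such that the points whose forward iterates all stay in $\mathcal U$ form a null set.*

*Proof.* The orbit is a compact submanifold of fixed points. For $x$ near $x_\star$, a local section of the orbit map gives a smooth $g(x)\in\mathcal G$, with $g(x_\star)=I$, such that $g(x)x_\star$ is the point of the orbit nearest to $x$. The map
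$$\pi(x)=g(x)^{-1}x=x_\star+g(x)^{-1}\big(x-g(x)x_\star\big)$$
satisfies $\|\pi(x)-x_\star\|=\operatorname{dist}(x,\mathcal Gx_\star)$. Its derivative at $x_\star$ is the projector onto the normal space. The Jacobian of $\Phi$ is the identity on the tangent space. So the Jacobian $\mathcal J$ of $\Psi=\pi\circ\Phi$ at $x_\star$ also has an eigenvalue larger than one.

Choose a $\mathcal J$-invariant splitting $E_1\oplus E_2$, with $E_2\ne0$, numbers $1<\theta_1<\theta_2$, and adapted norms, such that $\|\mathcal Jx\|\le\theta_1\|x\|$ on $E_1$ and $\|\mathcal Jx\|\ge\theta_2\|x\|$ on $E_2$. On a small closed Euclidean ball $\mathcal B$ of radius $r_0$ around $x_\star$, the map $\Psi-\mathcal J$ is $\frac{\theta_2-\theta_1}2$-Lipschitz for the maximum of the two norms.

Suppose that the difference of two points of $\mathcal B$ has an $E_2$ component at least as large as its $E_1$ component. The same then holds for their images, and the $E_2$ component grows by a factor of at least $\frac{\theta_1+\theta_2}2>1$. Thus the closed set of points whose $\Psi$-iterates stay in $\mathcal B$ meets each translate of $E_2$ at most once. It is null by Fubini's theorem.

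Let $\mathcal U$ be the open $r_0$-neighborhood of the orbit. Suppose that $x\in\mathcal B$ and that its $\Phi$-iterates stay in $\mathcal U$. By induction, $\Psi^t(x)\in\mathcal G\Phi^t(x)$ and $\Psi^t(x)\in\mathcal B$ for all $t$, so $x$ belongs to the null set above. Countably many images of the interior of $\mathcal B$ under $\mathcal G$ cover $\mathcal U$, which completes the proof. ∎
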